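# GREEDY HEURISTICS AND HIDDEN PATIENCE IN STOCHASTIC MATCHINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weighted stochastic matching in the probe-and-commit model when the patience values are fixed in advance but hidden. The algorithm learns the patience of a vertex only when it runs out, and it is compared with an optimal adaptive strategy that knows every patience. The edge-wise greedy heuristic analyzed by Mukherjee and Subramanian works in this setting, with a ratio polynomial in $1/p_{min}$. We ask how much of that loss is forced.

Consider simple graphs with independent edges in which $1/p_{min}$ or the maximum degree is at most $N$. We prove that the best ratio of a randomized algorithm is $(1+o(1))\ln N/\ln\ln N$ as $N\to\infty$. The upper bound is achieved in polynomial time on all such graphs, and the lower bound holds on stars with unlimited computation. A greedy heuristic that tosses one fair coin is optimal up to a constant factor. The best deterministic ratio lies between $\sqrt N$ and $2\sqrt N+3$.

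*Key words and phrases.* stochastic matching, greedy algorithms, unknown patience, competitive analysis.

## 1. Introduction

A greedy heuristic often uses only part of its input. When it performs badly, one should ask whether the greedy rule or the unused information is to blame. We settle this question for weighted stochastic matching.

An instance consists of a simple graph $G=(V,E)$, weights $w_e>0$, probabilities $p_e\in(0,1]$ and positive integer patience values $t_u$. Each edge $e$ is present independently with probability $p_e$. An algorithm probes edges one at a time, each at most once, and a probed edge that is present joins the matching for good. An edge may be probed only if each endpoint $u$ is unmatched and has taken part in fewer than $t_u$ probes. The objective is the expected weight of the matching.

Mukherjee and Subramanian [12] study the heuristic **GRD-EW**, which probes edges in decreasing order of $w_ep_e$. They place its worst-case ratio between about $2/p_{min}$ and $2/p_{min}^2$. Algorithms based on linear programming achieve constant ratios, but they need the numbers $t_u$. **GRD-EW** only needs to be told when a vertex has run out of patience. We call an algorithm with this property *blind*, and we still compare it with the optimal adaptive strategy that knows all the $t_u$. For unweighted instances blindness costs at most a factor of 2, by Adamczyk's analysis of greedy [1]. *What does it cost for weighted instances?*

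We allow a blind algorithm to know common bounds $t_-\le t_u\le t_+$, valid for all $u$. Knowing nothing corresponds to $t_-=1$ and $t_+=\Delta$, the maximum degree. Put

$$a=\max\{p_{min},1/t_+\},\qquad b=\min\{p_{max},1/t_-\}.$$

The *spread* of the instance is $\max\{1,b/a\}$. It is at most $p_{max}/p_{min}$ and at most $t_+/t_-$, and hence at most $\min\{1/p_{min},\Delta\}$. Write

$$L(N)=\frac{\ln N}{\ln\ln N}.$$

Every $o(1)$ term below depends only on $N$ and tends to zero as $N\to\infty$. Our main result is proved in Section 5.

**Theorem 1.** *There is a randomized polynomial-time blind algorithm with ratio at most $(1+o(1))L(N)$ on all instances of spread at most $N$.*

The leading constant cannot be improved. The following theorem, proved in Section 6, is a quantitative form of an impossibility result of Brubach, Grammel, Ma and Srinivasan [7].

**Theorem 2.** *For every large $N$ there is a star with $\Delta\le N$ and $1/p_{min}\le N$ on which every randomized blind algorithm, given $t_-=1$ and $t_+=\Delta$, has ratio at least $(1-o(1))L(N)$. This remains true when the patience of the center is drawn from a suitable distribution known to the algorithm.*

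Thus an arbitrary graph, with a different hidden patience at every vertex, is asymptotically no harder than a star with one hidden number. Even the constant factor usually lost to conflicts between edges disappears.

The algorithm of Theorem 1 solves a fractional matching problem at every step. In Sections 3 and 4 we show how close one can come by sorting the edges once and scanning the list.

**Theorem 3.** *On instances of spread at most $N$, probing greedily in decreasing order of $w_ep_e/(p_e+\sqrt{ab})$ has ratio at most $2\sqrt N+3$. No deterministic blind algorithm has worst-case ratio below $\sqrt N$ on these instances.*

**Theorem 4.** *There is a blind greedy algorithm that tosses a single fair coin and has ratio $O(L(N))$ on instances of spread at most $N$, for $N\ge16$.*

In terms of $p_{min}$, changing the sorting key of **GRD-EW** gives ratio $2/\sqrt{p_{min}}+3$, and one random bit allows a ratio that is sublogarithmic in $1/p_{min}$.

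### 1.1. Motivation

The model was introduced for online dating and kidney exchange [9]. A platform can estimate success probabilities from profiles or preliminary tests. The number of failures that a particular participant will tolerate is private, and may become known only when that participant leaves. A blind algorithm needs neither reports of patience nor a statistical model of it. By conditioning, our upper bounds also hold for random patience values with any joint distribution, provided they are independent of the edges and of the algorithm's coins.

### 1.2. Related Work

Chen et al. [9] introduced the unweighted problem, and Bansal et al. [6] gave constant ratios for the weighted one. With known patience, Pollner et al. [13] obtain a $0.395$ fraction of the optimum in general graphs with patience at least 2. Derakhshan, Ghasemi and MacRury [10] obtain $0.58$ in bipartite graphs. These algorithms solve linear programs that contain the $t_u$.

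The closest work on unknown patience concerns a single customer, that is, a star. Chen, Li and Yang [8] obtain a constant fraction of the value of a strategy that knows the patience, assuming a known distribution with increasing failure rate. Brubach et al. [7] treat arbitrary known distributions against a benchmark that does not know the realized patience, and apply this to online bipartite matching. They also show [7, Section 6.3] that no constant ratio is possible against a benchmark that does know it. The unboundedness in Theorem 2 is therefore theirs. We include a construction because we need the leading constant.

For general weighted graphs, the earlier blind guarantees known to us are polynomial in $1/p_{min}$. Besides [12], one can probe a maximum matching for the weights $w_ep_e$. This is a subroutine in [2], whose analysis gives ratio $1/p_{min}$.

We use several known ideas. Charging a greedy algorithm against the linear relaxation follows [6, 11]. Compensating for the probability that a resource is still available is familiar from [4, 3]. Selecting a dyadic range of probabilities at random, in the manner of [5], and applying Theorem 3 would give ratio $O(\log N)$. To do better, our algorithms serve all scales in the same run.

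## 2. Preliminaries

### 2.1. Convention: hidden patience

Let $n=|V|$. A patience above $\Delta$ is equivalent to $\Delta$, so we assume $1\le t_-\le t_+\le\Delta$. A vertex $u$ is *exhausted* once it has taken part in $t_u$ probes, and the algorithm is told this immediately. A vertex is *free* if it is neither matched nor exhausted. Throughout, $N$ is an upper bound on the spread, and the algorithms may take it to be the spread itself. As in [12], randomized algorithms may toss biased coins.

Put $g_e=w_ep_e$. Let $ALG$ be the expected weight obtained by the algorithm under discussion. Let $W_u$ be the weight of the edge that it matches at $u$, or zero if there is none, and let $P_u$ be the sum of $g_f$ over the edges $f$ that it probes at $u$. The decision to probe an edge is independent of the presence of that edge, so

$$\mathbb E P_u=\mathbb E W_u,\qquad \sum_u\mathbb E P_u=2\,ALG. \tag{1}$$

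### 2.2. The benchmark

Call $y\in[0,1]^E$ *feasible* if, for every vertex $u$,

$$\sum_{e\ni u}p_ey_e\le1,\qquad \sum_{e\ni u}y_e\le t_u. \tag{2}$$

For $F\subseteq E$, the *value* of $F$ is $Y(F)=\sum_{e\in F}g_ey_e$. This is the relaxation of [6]. If $y_e$ is the probability that an optimal strategy probes $e$, then (2) holds because $u$ is matched at most once and probed at most $t_u$ times. In that case $Y(E)$ is the optimal expected weight.

From (2) and the definitions of $a$ and $b$ we get

$$\sum_{e\ni u}y_e\le\frac1a,\qquad \sum_{e\ni u}p_ey_e\le b\,t_u. \tag{3}$$

Since $y_e\le1$, the set of edges probed by an algorithm has expected value at most $ALG$.

### 2.3. Splitting the edge set

A blind algorithm is *$c$-good on $F$* if $ALG\ge Y(F)/c$ for every admissible patience vector and every feasible $y$. The spread of $F$ is that of the instance $(V,F)$, with the same $t_-$ and $t_+$. Two facts follow directly from the definitions.

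**Observation 1.** *Suppose $E$ is partitioned into sets $F_i$, and algorithm $i$ is $c_i$-good on $F_i$. Running algorithm $i$ with probability proportional to $c_i$ is $(\sum_i c_i)$-good on $E$.*

**Observation 2.** *A set of edges with $p_e<1/t_+$ has spread 1. For $0<\eta\le1$, a set of edges with $p_e>\min\{\eta,1/t_-\}$ has spread at most $1/\eta$.*

## 3. A deterministic greedy heuristic

A probe of $e$ matches its endpoints with probability $p_e$, and it always uses a unit of their patience. The following heuristic prices these two effects at a fixed exchange rate.

**Algorithm 1: GRD-SQ**

1. Set $\lambda=\sqrt{ab}$ and $\iota_e=g_e/(p_e+\lambda)$ for each $e$.
2. Scan the edges in decreasing order of $\iota_e$. Probe an edge if both endpoints are free.

**Lemma 1.** *If $F$ has spread at most $N$, then* **GRD-SQ**, *run on the instance $(V,F)$, is $(2\sqrt N+3)$-good on $F$.*

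**Proof of Theorem 3:** Lemma 1 gives the upper bound. For the lower bound, take a star with one edge $e_0$ of weight and probability 1, and $d$ edges of weight $\sqrt N$ and probability $1/N$. Let $t_-=1$ and $t_+=d+1$. The spread is at most $N$. The first probe of a deterministic blind algorithm does not depend on the patience values.

If that probe is $e_0$, give the center patience $d+1$. The algorithm obtains 1, while $\sqrt N(1-(1-1/N)^d)$ is achievable. Otherwise give the center patience 1. The algorithm obtains at most $1/\sqrt N$, while 1 is achievable. Now let $d\to\infty$. ■

### 3.1. Proof of Lemma 1

A restriction of a feasible vector is feasible, so we may assume $F=E$. Put $C_u=\sum_{e\ni u}(p_e+\lambda)y_e$. Since $\lambda/a=b/\lambda\le\sqrt N$, (2) and (3) give

$$C_u\le1+\sqrt N,\qquad C_u\le(1+\sqrt N)\lambda t_u.$$

Assign each unprobed edge $e$ to an endpoint $u$ that was not free when $e$ was scanned. Every edge $f$ probed at $u$ precedes $e$, so $\iota_e\le\iota_f$. The edges assigned to $u$ therefore have value at most $\iota_fC_u$, for each such $f$.

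If $u$ is matched, take $f$ to be its matching edge and use the first bound on $C_u$. If $u$ is exhausted, average over its $t_u$ probes and use the second. In either case the value assigned to $u$ is at most

$$(1+\sqrt N)\sum_{f\ni u,\ f\text{ probed}}\iota_f\big(\mathbf 1[f\text{ is present}]+\lambda\big).$$

This has expectation $(1+\sqrt N)\,\mathbb EP_u$. Summing over $u$ by (1) and adding the probed edges, we obtain $Y(E)\le(2\sqrt N+3)ALG$. ■

## 4. A rationed greedy variant

A vertex with little patience should receive edges of large $g_e$ first. A vertex with much patience should be kept unmatched for edges of large $w_e$. We reconcile these demands by following a coarse ordering by $g_e$ and limiting the chance that a vertex is matched on any one scale.

Fix an integer $K\ge2$, and let $m$ be the least positive integer with

$$K^m\ge4N(m+2). \tag{4}$$

Let $F$ be a set of edges with $p_e\le b$. Here and in Section 5, $a$, $b$ and $N$ refer to the whole instance. Divide $F$ into the classes

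$$F_j=\{e\in F:K^{-j-1}<g_e\le K^{-j}\},\qquad j\in\mathbb Z.$$

Let $\mu\ge1/(4(m+2))$. We call an algorithm *$\mu$-rationed* if it has the following properties.

* **(R1)** It runs one phase for each nonempty class, in increasing order of $j$. Phase $j$ probes only edges of $F_j$.
* **(R2)** In phase $j$, each vertex $u$ accumulates a *load* $\ell_{u,j}\in[0,\mu]$. Loads for empty classes are zero.
* **(R3)** $\mathbb E\,\ell_{u,j}\le\mathbf{Pr}(u\text{ gets matched in phase }j)$.

A vertex is *retired* once its total load reaches $(m+1)\mu$. An edge $e\in F_j$ is *settled* if, by the end of phase $j$, it has been probed or one of its endpoints is exhausted or retired. Let $D$ be the random set of settled edges. The next lemma is proved in Section 4.1 and is used again in Section 5.

**Lemma 2.** *Every $\mu$-rationed algorithm satisfies $\mathbb E\,Y(D)\le(4K+1)ALG$.*

For the greedy variant, take $\mu=1/(4(m+2))$ and $F=\{e:p_e\le\min\{\mu/2,1/t_-\}\}$.

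**Algorithm 2: GRD-RT**

1. Set all loads to zero. Sort $F$ by increasing class index, and within a class by decreasing weight.
2. Scan the list. Probe $e=uv\in F_j$ if $u$ and $v$ are free and not retired, and $\ell_{u,j},\ell_{v,j}<\mu/2$.
3. After such a probe, add $p_e$ to both $\ell_{u,j}$ and $\ell_{v,j}$.

**Proof of Theorem 4:** Since $p_e\le\mu/2$ on $F$, **GRD-RT** is $\mu$-rationed, with equality in (R3). The total load of a vertex never exceeds $(m+2)\mu=1/4$. Each vertex is therefore matched with probability at most $1/4$, and the edges of $F$ that finish with a matched endpoint have expected value at most $Y(F)/2$.

Consider an unsettled edge $e\in F_j$ with no matched endpoint. It was skipped because some endpoint $u$ already had $\ell_{u,j}\ge\mu/2$. Assign $e$ to $u$. The probes that made up this load had weight at least $w_e$, so $w_e\le2P_u/\mu$. By (2), all the edges assigned to $u$ together have value at most $2P_u/\mu$. Using (1) and Lemma 2,

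$$Y(F)\le\tfrac12Y(F)+(4K+1)ALG+16(m+2)ALG.$$

Thus **GRD-RT** is $(8K+32m+66)$-good on $F$.

By Observation 2 and Lemma 1, **GRD-SQ** is $(2\sqrt{8(m+2)}+3)$-good on $E\setminus F$. Choosing between the two heuristics with a fair coin gives ratio at most $16K+64m+132$. For $K=\lceil\sqrt{\ln N}\rceil$, both $K$ and $m$ are $O(L(N))$. ■

### 4.1. Proof of Lemma 2

The probed edges contribute at most $ALG$ in expectation.

Suppose $u$ becomes exhausted in phase $J$. The edges settled for this reason lie in classes $j\ge J$, so by (2) their value is at most $t_uK^{-J}$. Each of the $t_u$ edges probed at $u$ has $g_f>K^{-J-1}$. This value is therefore at most $KP_u$.

To handle retirement, define

$$\Gamma_u=\frac1b\sum_j\ell_{u,j}K^{-j-1}.$$

Every edge of $F_j$ has weight at least $K^{-j-1}/b$, so (R3) gives $\mathbb E\Gamma_u\le\mathbb EW_u$. Suppose $u$ retires in phase $J$. Phases $J-m+1,\dots,J$ contribute at most $m\mu$ to its load, so a load of at least $\mu$ comes from phases $j\le J-m$. By (4), $\mu K^m\ge N\ge b/a$. Hence

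$$\Gamma_u\ge\frac{\mu K^{m-J-1}}b\ge\frac{K^{-J-1}}a.$$

By (3), the edges at $u$ in classes $j\ge J$ have value at most $K^{-J}/a\le K\Gamma_u$.

Altogether, by (1),

$$\mathbb E\,Y(D)\le ALG+K\sum_u(\mathbb EP_u+\mathbb E\Gamma_u)\le(4K+1)ALG.\qquad■$$

## 5. An asymptotically optimal variant

**GRD-RT** loses constant factors in two ways. It is greedy within each class, and it leaves every vertex unmatched with probability at least $3/4$. We remove the first loss by solving a fractional matching problem on the surviving edges at every step. We remove the second by giving larger capacities to vertices that have survived a larger risk of being matched.

Keep $K$ and $m$ as in (4). Fix an integer $k\ge10$ and put

$$\epsilon=\frac1k,\qquad \eta=k^{-6},\qquad \mu=\frac{1-\epsilon}{m+2},\qquad S=k^4n^2,$$

$$F=\{e:\ 1/t_+\le p_e\le\min\{\eta,1/t_-\}\}.$$

Each vertex has a number $q_u$, initially 1. Its load $\ell_{u,j}$ is the decrease of $q_u$ during phase $j$. So $u$ is retired once $q_u\le1-(m+1)\mu=\epsilon+\mu$.

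**Algorithm 3: GRD-FM**

For each nonempty class $F_j$, in increasing order of $j$, perform the following step $S$ times.

1. Let $A$ be the set of unprobed edges of $F_j$ whose endpoints are both free and not retired.
2. Find a basic optimal solution $x\in\mathbb R_{\ge0}^A$ of
$$\max\sum_{e\in A}w_ex_e\quad\text{subject to}\quad\sum_{e\in A,\ e\ni u}x_e\le\frac{\lfloor k/q_u\rfloor}k\quad(u\in V).$$
3. Select at most one edge, taking $e\in A$ with probability $\mu x_e/(Sp_e)$, and probe it.
4. Whatever the outcome, for every $u$ set $h_u=\frac\mu S\sum_{e\in A,\,e\ni u}x_e$ and replace $q_u$ by $q_u(1-h_u)$.

Given the history before a step, $e$ is matched in that step with probability $\mu x_e/S$, and $u$ is matched with probability $h_u$.

**Lemma 3.** **GRD-FM** *is well defined, blind and $\mu$-rationed, and it runs in time polynomial in $k$ and the input size. At all times $q_u\ge\epsilon$ and $h_u\le1/2$, and one step lowers $q_u$ by at most $\mu/S$.*

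Fix the patience values and a feasible $y$, and write $z_e=p_ey_e$. For the analysis, define

$$Z_u=\frac{\mathbf 1[u\text{ is unmatched}]}{q_u}\in[0,k],\qquad \Lambda_u=\sum_{v:\,uv\in F}z_{uv}Z_v.$$

An exhausted or retired vertex still counts as unmatched here if it has no matching edge.

**Lemma 4.** *At the start of any fixed step of any fixed phase, for all distinct vertices $u$ and $v$,*

$$\mathbb E[Z_uZ_v]\ge1-\epsilon,\qquad \mathbf{Pr}(\Lambda_u>1+\epsilon)\le4k^{-3}.$$

We first deduce the main theorem from these lemmas.

**Proof of Theorem 1:** Consider the start of a step of phase $j$. Call a vertex $u$ *light* if $\Lambda_u\le1+\epsilon$. For $e=uv\in A$, put

$$x'_e=\frac{1-\epsilon}{1+\epsilon}\,z_eZ_uZ_v$$

if both endpoints are light, and $x'_e=0$ otherwise. At a light vertex $u$,

$$\sum_{e\in A,\ e\ni u}x'_e\le\frac{1-\epsilon}{1+\epsilon}Z_u\Lambda_u\le\frac{1-\epsilon}{q_u}\le\frac1{q_u}-\epsilon\le\frac{\lfloor k/q_u\rfloor}k.$$

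At any other vertex the sum is zero. So $x'$ satisfies the constraints in line 2, and $\sum w_ex_e\ge\sum w_ex'_e$.

Let $e=uv\in F_j$. If $Z_uZ_v>0$ and $e\notin A$, then $e$ has been probed or has an exhausted or retired endpoint, so $e\in D$. Since $Z_uZ_v\le k^2$, Lemma 4 gives

$$\begin{aligned}\mathbb E\big[Z_uZ_v\,\mathbf 1[e\in A\text{ and }u,v\text{ are light}]\big]&\ge1-\epsilon-k^2\big(8k^{-3}+\mathbf{Pr}(e\in D)\big)\\&=1-9\epsilon-k^2\,\mathbf{Pr}(e\in D).\end{aligned}$$

The expected weight gained in the step is $(\mu/S)\,\mathbb E\sum w_ex_e$. Sum over the $S$ steps of each phase and over all phases, using $w_ez_e=g_ey_e$. This yields

$$ALG\ge\mu\,\frac{1-\epsilon}{1+\epsilon}\Big((1-9\epsilon)Y(F)-k^2\,\mathbb E\,Y(D)\Big).$$

By Lemma 2, **GRD-FM** is therefore $c$-good on $F$, where

$$c=\frac1{1-9\epsilon}\left(\frac{1+\epsilon}{(1-\epsilon)^2}\,(m+2)+k^2(4K+1)\right). \tag{5}$$

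By Observation 2 and Lemma 1, **GRD-SQ** is 5-good on the edges with $p_e<1/t_+$. It is $(2k^3+3)$-good on the other edges outside $F$. Observation 1 now gives a blind algorithm with ratio at most $c+2k^3+8$.

For large $N$, choose

$$k=\lceil\ln\ln N\rceil,\qquad K=\left\lceil\frac{\ln N}{k^4}\right\rceil.$$

Then $\ln K=(1-o(1))\ln\ln N$, and (4) gives $\log_KN\le m\le\lceil\log_KN\rceil+2$. Hence $m=(1+o(1))L(N)$. Also $\epsilon=o(1)$, while $k^2K$ and $k^3$ are $o(L(N))$. By (5), the ratio is $(1+o(1))L(N)$. For $N$ below an absolute constant, we use **GRD-SQ** alone. ■

### 5.1. Proof of Lemma 3

Suppose inductively that $q_u\ge\epsilon$ for all $u$. All capacities in line 2 are then at most $k$, so $\sum_ex_e\le kn/2$. On $F$ we have $p_e\ge1/t_+\ge1/n$. The probabilities in line 3 thus sum to at most $kn^2/(2S)\le1$.

The capacity at $u$ is at most $1/q_u$, so $q_uh_u\le\mu/S$ and $h_u\le k/S\le1/2$. A retired vertex has $h_u=0$, and any other vertex has $q_u>\epsilon+\mu$ before the step. So $q_u\ge\epsilon$ still holds afterwards.

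Property (R1) is immediate, and (R2) follows by summing $q_uh_u\le\mu/S$ over a phase. The load $\ell_{u,j}$ is at most the sum of $h_u$ over the steps of phase $j$. The expectation of that sum is the probability that $u$ gets matched in the phase, which proves (R3).

The patience values enter only through the test of whether a vertex is free, so the algorithm is blind. It makes at most $|E|S$ steps. Basic fractional matchings with integer capacities are half-integral, so each $x_e$ is a multiple of $1/(2k)$. Each $q_u$ is consequently a product of polynomially many rationals of polynomial length. ■

### 5.2. Proof of Lemma 4

Consider one step. Let $\mathbb E'$ denote expectation conditional on the history before it, and let primes on variables denote values after it. Let $\xi_u$ indicate that $u$ gets matched in this step. Then $\mathbb E'\xi_u=h_u$, and at most two of the $\xi_u$ are nonzero. With $d_u=Z_u/(1-h_u)$, we have $Z'_u=d_u(1-\xi_u)$, and so

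$$\delta_u:=Z'_u-Z_u=d_u(h_u-\xi_u).$$

Thus $Z_u$ is a martingale starting at 1. Since $0\le Z_u\le k$, we have $\mathrm{Var}(Z_u)\le k$ at all times.

*The product.* For $u\ne v$,

$$\mathbb E'[Z'_uZ'_v]-Z_uZ_v=\mathbb E'[\delta_u\delta_v]\ge-(d_uh_u)(d_vh_v).$$

By Lemma 3,

$$d_uh_u\le\frac{h_u}{q_u(1-h_u)}=\frac1{q'_u}-\frac1{q_u}\le\frac{k^2}S.$$

The differences $1/q'_u-1/q_u$ telescope, so along every run the sum of $d_uh_u$ is at most $k$. Using this for $u$ and the bound $k^2/S$ for $v$, we get $\mathbb E[Z_uZ_v]\ge1-k^3/S\ge1-\epsilon$.

*The tail.* The process $\Lambda_u$ is a martingale, and by (2) it starts at a constant that is at most 1. Its increment has conditional variance at most

$$\mathbb E'\Big(\sum_vz_{uv}d_v\xi_v\Big)^2\le2\sum_vz_{uv}^2d_v^2h_v\le4\sum_vz_{uv}^2\,\mathbb E'\delta_v^2.$$

The first inequality holds because at most two terms are nonzero. The second uses $\mathbb E'\delta_v^2=d_v^2h_v(1-h_v)$ and $h_v\le1/2$.

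Martingale increments are orthogonal, so summing over the preceding steps gives

$$\mathrm{Var}(\Lambda_u)\le4\sum_vz_{uv}^2\,\mathrm{Var}(Z_v)\le4k\eta.$$

Here we used $z_{uv}\le\eta$ and $\sum_vz_{uv}\le1$. By Chebyshev's inequality, $\mathbf{Pr}(\Lambda_u>1+\epsilon)\le4k\eta/\epsilon^2=4k^{-3}$. ■

## 6. A matching lower bound

**Proof of Theorem 2:** For an integer $s\ge3$, let $C=\lceil\ln s\rceil$ and $B=sC^3$. Form a star with $s$ types of edges. For $1\le i\le s$ there are $CB^i$ edges of type $i$, each of probability $B^{-i}$ and weight $C^i$. All leaves have patience 1.

Both $\Delta$ and $1/p_{min}$ are at most $2CB^s$. Choose the largest $s$ with $2CB^s\le N$. Since $\ln(2CB^s)=(1+o(1))s\ln s$, we have $s=(1+o(1))L(N)$.

In *scenario $i$* the center has patience $CB^i$. Let $OPT_i$ and $ALG_i$ be the expected weights of an optimal strategy and of a given blind algorithm in this scenario. Probing the edges of type $i$ shows that

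$$OPT_i\ge(1-\exp(-C))\,C^i. \tag{6}$$

Let $\pi_j$ be the probability that the algorithm matches an edge of type $j$ when the center has patience $\Delta$. Then $\sum_j\pi_j\le1$. With the same coins and edge outcomes, the run in scenario $i$ is an initial segment of that run. It therefore matches type $j$ with probability at most $\pi_j$.

In scenario $i$ there are at most $CB^i$ probes, and an edge of type greater than $i$ has $g_e\le(C/B)^{i+1}$. These types contribute at most $C^{i+2}/B=C^i/(sC)$ in expectation. Hence

$$\frac{ALG_i}{C^i}\le\sum_{j\le i}\pi_jC^{j-i}+\frac1{sC}.$$

Summing over $i$,

$$\sum_{i=1}^s\frac{ALG_i}{C^i}\le\frac C{C-1}+\frac1C=1+o(1).$$

By (6), the corresponding sum for $OPT_i$ is at least $(1-o(1))s$. Draw scenario $i$ with probability proportional to $C^{-i}$, a distribution that does not depend on the algorithm. The ratio of the expected weights is then at least $(1-o(1))s$, and so is the ratio in at least one scenario. ■

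## 7. Remarks

We close with the limits of these results and two questions.

* Theorem 1 is asymptotic. Our parameters give a relative error of order $\ln\ln\ln N/\ln\ln N$, so for moderate spreads Theorem 3 is the more useful guarantee.
* The proof of Lemma 4 needs $G$ to be simple, so that no single neighbor carries more than $\eta$ of the benchmark's matching probability at a vertex. Theorems 3 and 4 do not use this assumption.
* Theorem 3 leaves the leading constant of the deterministic ratio between 1 and 2. What is its value?
* Our bounds apply with $N=\kappa$ when all patience values lie in one known interval $[\tau,\kappa\tau]$. Suppose instead that each vertex has its own known interval $[\tau_u,\kappa\tau_u]$. Is the optimal ratio still of order $\ln\kappa/\ln\ln\kappa$? Our proofs do not cover this case.
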